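\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cc}{\mathrm{coeff\,cond}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rev}{\mathrm{rev}}

\title{The optimal worst-case conditioning of strong $\ell$-ifications\\ of matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P(\lambda)=\sum A_i\lambda^i$ be a regular matrix polynomial of degree $d=k\ell$, with $k\geq2$ and $A_0\neq0$. P\'erez proved that, once $P(\lambda)$ is normalized, its block Kronecker companion $\ell$-ifications increase the coefficientwise condition number of a simple, finite, nonzero eigenvalue by at most a power of $d$ times $\rho=\max_i\|A_i\|_2/\min\{\|A_0\|_2,\|A_d\|_2\}$. We find the factor $\Theta$ that replaces $\rho$ when the best strong $\ell$-ification is used. For every list of coefficient norms, $\Theta$ is optimal in the worst case, up to constants that depend only on $d$. Its logarithm is the value of a linear program. Split the ordered tropical roots into $\ell$ groups of $k$, and let $\Gamma$ be the largest ratio within a group. Then $\Gamma^{1/2}\leq\Theta\leq\min\{\Gamma,\rho\}$, and neither power of $\Gamma$ can be improved uniformly in $k$ and $\ell$. A second construction attains $\min\{\Gamma,\rho\}$ with a constant that is polynomial in $d$. We also give quartics for which the loss is unbounded for all strong linearizations and all block Kronecker companion forms, but less than $10$ for a suitable quadratification.
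\end{abstract}

\section{Introduction}\label{sec:intro}

Polynomial eigenvalue problems are usually solved by first lowering the degree of the polynomial. This step preserves the eigenvalues, but it can make them far more sensitive. In this paper we determine how much of this loss is unavoidable.

Consider a regular matrix polynomial
\[
P(\lambda)=\sum_{i=0}^dA_i\lambda^i,\qquad A_i\in\mathbb{C}^{n\times n},\quad A_d\neq0,
\]
and \emph{tolerances} $\omega_i\geq\|A_i\|$, where $\|\cdot\|$ is the spectral norm. Let $\lambda_0$ be a simple, finite, nonzero eigenvalue with right and left eigenvectors $x$ and $y$. By \cite[Theorem 5]{Tisseur}, its relative condition number is
\begin{equation}\label{eq:cond}
\kappa_P(\lambda_0)=\frac{\alpha_P(|\lambda_0|)\,\|x\|\,\|y\|}{|\lambda_0|\,|y^*P'(\lambda_0)x|},\qquad\alpha_P(r):=\sum_{i=0}^d\omega_ir^i .
\end{equation}
The choice $\omega_i=\|A_i\|$ gives the \emph{coefficientwise} condition number $\cc_P(\lambda_0)$. Equal tolerances give normwise condition numbers.

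A polynomial $Q(\lambda)$ has \emph{grade} $g$ if its degree is at most $g$, and we then put $\rev_gQ(\lambda)=\lambda^gQ(1/\lambda)$. A matrix polynomial $\cL(\lambda)=\sum_{i=0}^\ell\cL_i\lambda^i$ is a \emph{strong $\ell$-ification} of $P(\lambda)$ if $\cL$ and $\rev_\ell\cL$ are unimodularly equivalent to $\mathrm{diag}(P,I)$ and $\mathrm{diag}(\rev_dP,I)$, respectively \cite{DDM}. We always give $\cL(\lambda)$ the tolerances $\|\cL_i\|$. The loss caused by the $\ell$-ification is the ratio $\cc_\cL(\lambda_0)/\kappa_P(\lambda_0)$. Throughout the paper we assume
\begin{equation}\label{eq:standing}
d=k\ell\ \mbox{ for an integer }k\geq2,\qquad\omega_0>0,\qquad\omega_d>0.
\end{equation}

Our starting point is the main result of P\'erez \cite[Theorems 5.2 and 5.4]{Perez18}. Suppose that $A_0\neq0$ and $\max_i\|A_i\|=1$. If $\cL(\lambda)$ is a block Kronecker companion form with parameters $\epsilon+\eta+1=k$, then
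\begin{equation}\label{eq:perez}
\frac{\cc_\cL(\lambda_0)}{\cc_P(\lambda_0)}\leq16d^3(\epsilon+1)^{3/2}(\eta+1)^{3/2}\rho,\qquad\rho:=\frac{\max_i\|A_i\|}{\min\{\|A_0\|,\|A_d\|\}}.
\end{equation}
He also showed that all these forms have comparable condition numbers, whatever their degree \cite[Theorem 6.2]{Perez18}. Their loss can really be of order $\rho$ (see Section \ref{sec:example}), so removing this factor requires other $\ell$-ifications.

Most related work concerns $\ell=1$. Bounds for particular families of pencils appear in \cite{BDFM,DeTeran,HMT}, and scalings of the variable in \cite{FLV,GS}. Anguas, Bueno and Dopico \cite[Section 4.3]{ABD} showed that very large and very small eigenvalues of a pencil with balanced coefficients are ill conditioned. Recently, P\'erez \cite{Perez26} obtained backward error bounds free of the coefficient norms by using up to $2(d-1)$ pencils, each for a part of the spectrum. Methods that use one tropically scaled pencil, such as \cite{VT}, rely on the errors of the QZ algorithm being graded. For general $\ell$, Bini and Robol \cite{BR} introduced secular $\ell$-ifications, and found experimentally, for $\ell=1$, that nodes suggested by the tropical roots improve the conditioning. As far as we know, the best ratio attainable by a single strong $\ell$-ification has not been determined.

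We define a number $\Theta\geq1$, depending only on $\ell$ and the tolerances, whose logarithm is the value of a linear program. We construct a strong $\ell$-ification that satisfies, for all simple, finite, nonzero eigenvalues at once,
\begin{equation}\label{eq:main1}
\frac{\cc_\cL(\lambda_0)}{\kappa_P(\lambda_0)}\leq C_d\,\Theta ,
\end{equation}
where $C_d$ depends only on $d$. Conversely, there is a polynomial (with $n=1$) whose coefficient norms are exactly the $\omega_i$, and for which \emph{every} strong $\ell$-ification has ratio at least $\Theta/C_d$ at some eigenvalue.

The size of $\Theta$ is easy to estimate. Let $\gamma_1\leq\dots\leq\gamma_d$ be the tropical roots of the tolerances. Let $\Gamma\geq\Gamma'$ be the two largest of the $\ell$ numbers $\gamma_{mk}/\gamma_{(m-1)k+1}$, $m=1,\dots,\ell$, with $\Gamma'=1$ if $\ell=1$. We prove
\begin{equation}\label{eq:main2}
\Gamma^{1/2}\leq\Theta\leq\Delta:=\max\{\Gamma^{1/2},\Gamma'\}\leq\min\Big\{\Gamma,\frac{\max_i\omega_i}{\sqrt{\omega_0\omega_d}}\Big\}.
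\end{equation}
In the coefficientwise case, therefore, $\Theta\leq\Delta\leq\rho$. Moreover, $\Theta=\Delta=1$ whenever $k$ divides the multiplicity of each tropical root, however large $\rho$ is. Finally, we give an explicit secular $\ell$-ification with
\begin{equation}\label{eq:main3}
\frac{\cc_\cL(\lambda_0)}{\kappa_P(\lambda_0)}\leq d^{\,C}\Delta
\end{equation}
for an absolute constant $C$. These results are Theorem \ref{thm:main1}, Corollary \ref{cor:size} and Theorem \ref{thm:main2}.

The improvement over \eqref{eq:perez} lies in the dependence on the coefficient norms. We do not claim that $C_d$ is polynomial in $d$, and our exponent $C$ is large, so \eqref{eq:perez} remains the better bound when $\rho$ is moderate. Our $\ell$-ifications are not companion forms, and we do not analyze the rounding errors made in forming them. The lower bounds concern the condition number \eqref{eq:cond}, not graded or otherwise structured perturbations.

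Section \ref{sec:flags} defines $\Theta$, and Section \ref{sec:factorizations} collects formulas for condition numbers. The upper bound \eqref{eq:main1} is proved in Section \ref{sec:bordered}, the lower bounds in Section \ref{sec:lower}, and \eqref{eq:main3} in Section \ref{sec:secular}. Section \ref{sec:example} compares different degrees on an example.

We write $a\lesssim b$ if $a\leq cb$ with $c$ depending only on $d$, and $a\asymp b$ if $a\lesssim b\lesssim a$. When $\lambda$ and $t$ occur in the same formula, $t=\log|\lambda|$. The following standard facts come from Cauchy's estimates and Jensen's formula.

\begin{lemma}\label{lem:basic}
Let $r>0$.
\begin{itemize}
\item[\rm(a)] If $Q(\lambda)=\sum_{i=0}^gQ_i\lambda^i$, then $\max_i\|Q_i\|r^i\leq\max_{|\lambda|=r}\|Q(\lambda)\|\leq(g+1)\max_i\|Q_i\|r^i$.
\item[\rm(b)] For $f(\lambda)=c\prod_{i=1}^g(\lambda-z_i)$ put $\mu_r(f)=|c|\prod_i\max\{r,|z_i|\}$. Then $\mu_r$ is multiplicative, and $\mu_r(f)\leq\max_{|\lambda|=r}|f(\lambda)|\leq2^g\mu_r(f)$.
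\end{itemize}
\end{lemma}

\section{Tropical roots and flags}\label{sec:flags}

Let $\cT_g$ be the set of convex piecewise linear functions on $\mathbb{R}$ with integer slopes, with slope $0$ near $-\infty$ and slope $g$ near $+\infty$. Its members are the functions
\begin{equation}\label{eq:trop}
F(t)=c+\sum_{i=1}^g\max\{t,u_i\}=\max_{0\leq i\leq g}(c_i+it),\qquad c_i=c+u_{i+1}+\dots+u_g,
\end{equation}
with $u_1\leq\dots\leq u_g$. They correspond bijectively to the concave sequences $(c_0,\dots,c_g)$. The tolerances define the function
\[
\varphi(t):=\max_{i:\,\omega_i>0}(\log\omega_i+it)=\log\omega_d+\sum_{i=1}^d\max\{t,t_i\},\qquad t_1\leq\dots\leq t_d,
\]
in $\cT_d$. The numbers $\gamma_i=e^{t_i}$ are the \emph{tropical roots} \cite{GS}. Clearly
\begin{equation}\label{eq:alpha}
e^{\varphi(t)}\leq\alpha_P(e^t)\leq(d+1)e^{\varphi(t)}.
\end{equation}
We call $\{(m-1)k+1,\dots,mk\}$ the $m$th \emph{group} of indices.

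\subsection{The factor $\Theta$}

In the next definition, $\sigma_j$ models the logarithm of the $j$th singular value of a $k\times k$ matrix polynomial of degree $\ell$.

\begin{definition}[Flag]
A \emph{flag} is a sequence of functions $F_j\in\cT_{j\ell}$, $j=0,\dots,k$, with $F_0=0$ and $F_k=\varphi$, whose differences $\sigma_j:=F_j-F_{j-1}$ satisfy $\sigma_1\geq\sigma_2\geq\dots\geq\sigma_k$ on $\mathbb{R}$. Its \emph{width} is
\[
\sup_t\,(\sigma_1-\sigma_k)=\sup_t\,(F_1+F_{k-1}-\varphi).
\]
We define $\log\Theta$ as the infimum of the widths of all flags.
\end{definition}

This is a linear program. Indeed, for $0\leq i\leq g$, a line $b+it$ lies below the function \eqref{eq:trop} if and only if $b\leq c_i$, and the concave sequence of $2F$ is $c_{\lfloor i/2\rfloor}+c_{\lceil i/2\rceil}$. Let $c_{j,i}$, $0\leq i\leq j\ell$, be the sequence of $F_j$, so that $c_{0,0}=0$ and $c_{k,i}=\log(\omega_d\gamma_{i+1}\cdots\gamma_d)$. Then $\log\Theta$ is the least $h$ such that
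\begin{align*}
c_{j,i-1}+c_{j,i+1}&\leq2c_{j,i},\\
c_{j-1,i}+c_{j+1,i'}&\leq c_{j,\lfloor(i+i')/2\rfloor}+c_{j,\lceil(i+i')/2\rceil},\\
c_{1,i}+c_{k-1,i'}&\leq c_{k,i+i'}+h
\end{align*}
can be satisfied for $1\leq j\leq k-1$ and all indices in range. Widths are nonnegative, and flags exist by the proof of Proposition \ref{prop:upper} below. Hence a flag of width $\log\Theta$ exists.

Replacing each $\omega_i$ by $\omega_i^s$, $s>0$, changes $\varphi(t)$ into $s\varphi(t/s)$, and flags transform in the same way. Thus
\begin{equation}\label{eq:homog}
\omega_i\mapsto\omega_i^s\quad\mbox{implies}\quad\Theta\mapsto\Theta^s\ \mbox{ and }\ \Gamma\mapsto\Gamma^s .
\end{equation}

\subsection{Flags of small width}

Narrow flags can be obtained by distributing the tropical roots among $k$ functions that stay close to each other. We use the familiar load balancing rule of adding vectors in opposite orders.

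\begin{lemma}\label{lem:balance}
Let $a_1,\dots,a_V$ be positive integers. Let $U_1,\dots,U_V$ be lists of $k$ real numbers with $\max U_v\leq\min U_{v+1}$. Let $W\geq W'$ be the two largest of the numbers $a_v(\max U_v-\min U_v)$, with $W'=0$ if $V=1$. Then one can order each $U_v$ as $u_v=(u_{v,1},\dots,u_{v,k})$, and choose $c_1,\dots,c_k$ with any prescribed sum, so that the functions
\[
\psi_j(t)=c_j+\sum_{v=1}^Va_v\max\{t,u_{v,j}\}
\]
satisfy $|\psi_i(t)-\psi_j(t)|\leq h:=\max\{W/2,W'\}$ for all $i$, $j$ and $t$.
\end{lemma}
\begin{proof}
The oscillation of a real vector is its largest entry minus its smallest. If two vectors of oscillation at most $h$ are ordered oppositely, their sum has oscillation at most $h$, because corresponding differences of entries have opposite signs.

We construct vectors $x^{(0)},\dots,x^{(V)}$ of oscillation at most $h$ with $x^{(v-1)}=x^{(v)}+a_vu_v$. For an index $v$ attaining $W$, put $x^{(v-1)}=a_vu_v/2$ and $x^{(v)}=-a_vu_v/2$. Continue outwards in both directions, each time ordering the vector $\pm a_vu_v$ oppositely to the vector to which it is added. Put $c_j=x^{(V)}_j$.

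Every $t$ satisfies $\max U_{v-1}\leq t\leq\min U_{v+1}$ for some $v$, where conditions on missing lists are omitted. Then
\[
\psi_i(t)-\psi_j(t)=x^{(v)}_i-x^{(v)}_j+a_v\big(\max\{t,u_{v,i}\}-\max\{t,u_{v,j}\}\big),
\]
which lies between $x^{(v)}_i-x^{(v)}_j$ and $x^{(v-1)}_i-x^{(v-1)}_j$. A common shift of the $c_j$ gives the prescribed sum.
\end{proof}

Lemma \ref{lem:balance} yields the upper estimates in \eqref{eq:main2}.

\begin{proposition}\label{prop:upper}
We have $\Theta\leq\Delta\leq\Gamma$ and $\Delta\leq(\gamma_d/\gamma_1)^{1/2}\leq\max_i\omega_i/\sqrt{\omega_0\omega_d}$. If $k=2$, then $\Theta\leq\Gamma^{1/2}$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:balance} with $a_v=1$, with $U_v$ the list of the $t_i$ in the $v$th group, and with $\sum c_j=\log\omega_d$. Then $\sum\psi_j=\varphi$ and $h=\log\Delta$. Let $F_j=\max_{|J|=j}\sum_{i\in J}\psi_i\in\cT_{j\ell}$. Since $\sigma_j(t)$ is the $j$th largest of the $\psi_i(t)$, this is a flag of width at most $\log\Delta$.

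Next, $\Delta\leq\Gamma$ and $\Delta\leq(\Gamma\Gamma')^{1/2}\leq(\gamma_d/\gamma_1)^{1/2}$. We also have $\gamma_1=\min_{i\geq1}(\omega_0/\omega_i)^{1/i}\geq\omega_0/\max_i\omega_i$ and, similarly, $\gamma_d\leq\max_i\omega_i/\omega_d$.

If $k=2$, let $G(t)=\frac12\log\omega_d+\sum_m\max\{t,(t_{2m-1}+t_{2m})/2\}$. Then $\varphi-2G$ is a sum of tent functions of heights $(t_{2m}-t_{2m-1})/2$ on the nonoverlapping intervals $[t_{2m-1},t_{2m}]$. So $0\leq\varphi-2G\leq\frac12\log\Gamma$, and $F_1=G+\frac14\log\Gamma$ defines a flag of width at most $\frac12\log\Gamma$.
\end{proof}

\section{One-sided factorizations and residue formulas}\label{sec:factorizations}

Both of our constructions are block minimal bases $\ell$-ifications in the sense of Dopico, P\'erez and Van Dooren \cite{DPV}. The first assertion below is a special case of their theory. The second is the one-sided factorization argument used in \cite{HMT} and \cite[Lemma 4.1]{Perez18}. We include the short proof.

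\begin{lemma}\label{lem:ratio}
Let $K(\lambda)$ be $(k-1)\times k$ of grade $\ell$, and let $N(\lambda)$ be $k\times1$ of grade $d-\ell$, with $KN=0$. Assume that $K$, $\rev_\ell K$, $N$ and $\rev_{d-\ell}N$ have full rank at every point of $\mathbb{C}$. Let $M(\lambda)$ be $n\times kn$ of grade $\ell$ with $M(N\otimes I_n)=P$. Then
\[
\cL(\lambda)=\begin{bmatrix}M(\lambda)\\K(\lambda)\otimes I_n\end{bmatrix}
\]
is a strong $\ell$-ification of $P(\lambda)$. Let $\lambda_0$ be a simple, finite, nonzero eigenvalue of $P$ with left eigenvector $y$. If $w^*\cL(\lambda_0)=0$ and the first block of $w$ is $y$, then
\begin{equation}\label{eq:ratio}
\frac{\cc_\cL(\lambda_0)}{\kappa_P(\lambda_0)}=\frac{\alpha_\cL(|\lambda_0|)\,\|N(\lambda_0)\|}{\alpha_P(|\lambda_0|)}\cdot\frac{\|w\|}{\|y\|}.
\end{equation}
\end{lemma}
\begin{proof}
The entries of $N$ have no common zero, so $N$ is the first column of a unimodular matrix $V$. Then $KV=[0\ \ U]$, where $U$ is nonsingular everywhere and hence unimodular. Thus $\cL(V\otimes I_n)$ is block upper triangular with diagonal blocks $P$ and $U\otimes I_n$, and so it is equivalent to $\mathrm{diag}(P,I)$. The same argument applies to the reversals.

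From $\cL(N\otimes I_n)=e_1\otimes P$ we see that $z=N(\lambda_0)\otimes x$ is a right eigenvector of $\cL$ if $x$ is one of $P$. Differentiating this identity gives $w^*\cL'(\lambda_0)z=y^*P'(\lambda_0)x$. Now use \eqref{eq:cond}.
\end{proof}

For the lower bounds we express condition numbers through residues. At a simple eigenvalue $\lambda_i$ of a regular $Q(\lambda)$, with eigenvectors $x_i$ and $y_i$, the inverse $Q(\lambda)^{-1}$ has a simple pole with residue $R_i=x_iy_i^*/(y_i^*Q'(\lambda_i)x_i)$; see \cite{GLR}.

We say that an $s\times s$ polynomial $Q(\lambda)$ of degree $g$ has \emph{simple spectrum} if it is regular and has $gs$ distinct, finite, nonzero eigenvalues $\lambda_i$. We order their moduli as $r_1\leq\dots\leq r_{gs}$, and write $\kappa_i=\kappa_Q(\lambda_i)$ and $S_Q=\sum_i\kappa_i$. Since $|\lambda|\|Q'(\lambda)\|\leq g\,\alpha_Q(|\lambda|)$, each $\kappa_i$ is at least $1/g$, and so $S_Q\geq1$. The leading coefficient of $Q$ is nonsingular. Hence, for every scalar or vector polynomial $u$ of degree less than $g$,
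\begin{equation}\label{eq:resolvent}
Q(\lambda)^{-1}u(\lambda)=\sum_i\frac{R_iu(\lambda_i)}{\lambda-\lambda_i},\qquad\|R_i\|=\frac{\kappa_ir_i}{\alpha_Q(r_i)}.
\end{equation}

If $P$ has simple spectrum and $\cL$ is any strong $\ell$-ification of it, then $\cL_0$ and $\cL_\ell$ are nonsingular, and $\det\cL$ is a nonzero constant times $\det P$. Therefore $\cL$ has size $kn$ and simple spectrum.

\section{The conditioning of bordered $\ell$-ifications}\label{sec:bordered}

In this section we turn a flag into an $\ell$-ification, adding one row and one column at a time. Fix a flag of width $\log\Theta$, and write $F_j(t)=c_j+\sum_{i=1}^{j\ell}\max\{t,u_{j,i}\}$. For $j=1,\dots,k-1$ let
\[
p_j(\lambda)=e^{c_j}\prod_{i=1}^{j\ell}(\lambda-\zeta_{j,i}),\qquad|\zeta_{j,i}|=e^{u_{j,i}}.
\]
There are fewer than $kd$ \emph{nodes} $\zeta_{j,i}$. We give them arguments $\theta+2\pi a/(kd)$ with distinct integers $0\leq a<kd$. We choose $\theta$ so that no node is an eigenvalue of $P$, which excludes finitely many values modulo $2\pi$.

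Let $\delta=\frac13\sin(2\pi/(kd))$. Distinct nodes satisfy $|\zeta-\zeta'|\geq3\delta\max\{|\zeta|,|\zeta'|\}$, so the discs $D_\zeta=\{\lambda:|\lambda-\zeta|<\delta|\zeta|\}$ have disjoint closures. Outside $D_\zeta$ we have $|\lambda-\zeta|\asymp\max\{|\lambda|,|\zeta|\}$. Consequently,
\begin{equation}\label{eq:pj}
|p_j(\lambda)|\asymp e^{F_j(t)}\quad\mbox{and}\quad|\zeta p_j'(\zeta)|\asymp e^{F_j(\log|\zeta|)}
\end{equation}
for $\lambda$ outside the discs around the roots of $p_j$, and for each root $\zeta$ of $p_j$. Each $F_j$ varies by $\lesssim1$ on a disc. By the maximum principle, a polynomial whose norm is $\lesssim e^{F_j(t)}$ outside the discs obeys the same bound for all $\lambda\neq0$.

Call a $j\times j$ matrix polynomial $B$ of grade $\ell$ a \emph{$j$-model} if
\[
\det B=p_j,\qquad\|B(\lambda)\|\lesssim e^{F_1(t)},\qquad\|\mathrm{Res}_\zeta B^{-1}\|\lesssim|\zeta|\,e^{-\sigma_j(\log|\zeta|)}
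\]
for all $\lambda\neq0$ and all roots $\zeta$ of $p_j$. By \eqref{eq:pj}, $p_1$ is a $1$-model.

Let $2\leq j\leq k$, let $B$ be a $(j-1)$-model, and put $p=p_{j-1}$. For each root $\zeta$ of $p$ write $\mathrm{Res}_\zeta B^{-1}=g_\zeta h_\zeta^T$, where
\[
\|g_\zeta\|=1,\qquad B(\zeta)g_\zeta=0,\qquad h_\zeta^TB(\zeta)=0,\qquad h_\zeta^TB'(\zeta)g_\zeta=1 .
\]
Given a square matrix polynomial $Q$, let $I$ be the identity of its size, and define
\[
C_\zeta=-\frac{Q(\zeta)}{\zeta p'(\zeta)},\qquad X(\lambda)=\sum_\zeta\frac{\zeta g_\zeta}{\lambda-\zeta},\qquad Y(\lambda)=\sum_\zeta\frac{h_\zeta^T\otimes C_\zeta}{\lambda-\zeta},
\]
with sums over the roots of $p$. The \emph{bordering of $B$ by $Q$} is
\begin{equation}\label{eq:border}
\widehat B=\begin{bmatrix}I&Y\\0&I\end{bmatrix}\begin{bmatrix}Q/p&0\\0&B\otimes I\end{bmatrix}\begin{bmatrix}I&0\\X\otimes I&I\end{bmatrix}
=\begin{bmatrix}Q/p+Y(BX\otimes I)&Y(B\otimes I)\\BX\otimes I&B\otimes I\end{bmatrix}.
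\end{equation}
Lemma \ref{lem:border} shows that the poles cancel, and that the inequality $\sigma_j\leq\sigma_{j-1}$ keeps the triangular factors bounded.

\begin{lemma}\label{lem:border}
Suppose that $Q$ has grade $j\ell$ and $\|Q(\lambda)\|\lesssim e^{F_j(t)}$.
\begin{itemize}
\item[\rm(a)] The terms of $X$ and $Y$ indexed by $\zeta$ have norm $\lesssim1$ outside $D_\zeta$.
\item[\rm(b)] $\widehat B$ is a polynomial of grade $\ell$, with $\det\widehat B=\det Q$ and $\|\widehat B(\lambda)\|\lesssim e^{F_1(t)}$.
\item[\rm(c)] If $j<k$ and $Q=p_j$, then $\widehat B$ is a $j$-model.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Evaluate the functions of the flag at $\log|\zeta|$. By \eqref{eq:pj}, $\|C_\zeta\|\lesssim e^{\sigma_j}$. Hence $\|h_\zeta\|\|C_\zeta\|\lesssim|\zeta|e^{\sigma_j-\sigma_{j-1}}\leq|\zeta|$. Outside $D_\zeta$ we have $|\lambda-\zeta|\geq\delta|\zeta|$.

(b) The products $BX$ and $Y(B\otimes I)$ are polynomials of grade $\ell-1$, because $B(\zeta)g_\zeta=0$ and $h_\zeta^TB(\zeta)=0$. The value of the second one at $\zeta$ is
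\[
(h_\zeta^TB'(\zeta))\otimes C_\zeta+\sum_{\zeta'\neq\zeta}\frac{(h_{\zeta'}^TB(\zeta))\otimes C_{\zeta'}}{\zeta-\zeta'},
\]
and its product with $g_\zeta\otimes I$ is $C_\zeta$. The $(1,1)$ block of $\widehat B$ therefore has at most a simple pole at $\zeta$, with residue $Q(\zeta)/p'(\zeta)+\zeta C_\zeta=0$. It is $O(|\lambda|^\ell)$ at infinity, so it is a polynomial of grade $\ell$. The determinant is read off from \eqref{eq:border}. Outside the discs, $\|Q/p\|\lesssim e^{\sigma_j(t)}\leq e^{F_1(t)}$. The norm bound follows there from (a), and inside the discs from the maximum principle.

(c) A root $\xi$ of $p_j$ lies outside the discs around the roots of $p$. Inverting \eqref{eq:border} gives
\[
\mathrm{Res}_\xi\widehat B^{-1}=\frac{p(\xi)}{p_j'(\xi)}\begin{bmatrix}1\\-X(\xi)\end{bmatrix}\begin{bmatrix}1&-Y(\xi)\end{bmatrix}.
\]
By (a) and \eqref{eq:pj}, its norm is $\lesssim|\xi|e^{-\sigma_j(\log|\xi|)}$.
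\end{proof}

Starting from $p_1$ and bordering by $p_2,\dots,p_{k-1}$, we obtain a $(k-1)$-model $B$. There are fewer than $d$ steps, so the constants still depend only on $d$. One more step produces the $\ell$-ification.

\begin{theorem}\label{thm:bordered}
Assume \eqref{eq:standing}, and let $P(\lambda)$ be regular of degree $d$ with $\|A_i\|\leq\omega_i$. The bordering $\cL(\lambda)$ of $B$ by $P$ is a strong $\ell$-ification of $P(\lambda)$, and $\cc_\cL(\lambda_0)\lesssim\Theta\,\kappa_P(\lambda_0)$ for every simple, finite, nonzero eigenvalue $\lambda_0$.
\end{theorem}
\begin{proof}
By \eqref{eq:alpha}, Lemma \ref{lem:border} applies with $j=k$, $Q=P$ and $p=p_{k-1}$. Let $M$ be the first block row of $\cL$, and put
\[
K=\begin{bmatrix}BX&B\end{bmatrix},\qquad N=p\begin{bmatrix}1\\-X\end{bmatrix}.
\]
Then $KN=0$ and $M(N\otimes I_n)=P$. The vector $N$ is a polynomial of degree exactly $d-\ell$. The coefficient of $\lambda^\ell$ in $B$ is nonsingular, since $\deg\det B=(k-1)\ell$. Both $K$ and $N$ have full rank where $p\neq0$. At a root $\zeta$ of $p$, the lower part of $N$ is $-\zeta p'(\zeta)g_\zeta\neq0$. Also, the left null space of $B(\zeta)$ is spanned by $h_\zeta^T$, and $h_\zeta^T(BX)(\zeta)=\zeta\neq0$, so $K(\zeta)$ has full rank. Thus Lemma \ref{lem:ratio} applies.

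Let $y$ be a left eigenvector of $P$ for $\lambda_0$, which is not a node. By \eqref{eq:border}, $w^*=y^*[\,I_n\ \ {-Y(\lambda_0)}\,]$ satisfies $w^*\cL(\lambda_0)=0$. We claim that $\|w\|\lesssim\|y\|$. By Lemma \ref{lem:border}(a), only a term of $Y$ with $\lambda_0\in D_\zeta$ needs attention. Evaluate the functions of the flag at $\log|\zeta|$. On $D_\zeta$ we have $\|P'\|\lesssim e^{\varphi}/|\zeta|$, so
\[
\|y^*P(\zeta)\|=\|y^*(P(\zeta)-P(\lambda_0))\|\lesssim\|y\|\,|\lambda_0-\zeta|\,e^{\varphi}/|\zeta| .
\]
The contribution of this term to $\|w\|$ is therefore at most
\[
\frac{\|h_\zeta\|\,\|y^*P(\zeta)\|}{|\zeta p'(\zeta)|\,|\lambda_0-\zeta|}\lesssim e^{\sigma_k-\sigma_{k-1}}\|y\|\leq\|y\|,
\]
and the claim follows.

Let $t_0=\log|\lambda_0|$. Lemmas \ref{lem:basic}(a) and \ref{lem:border}(b) give $\alpha_\cL(|\lambda_0|)\lesssim e^{F_1(t_0)}$. We have $\|N(\lambda)\|\lesssim e^{F_{k-1}(t)}$ outside the discs, and hence also inside them. By \eqref{eq:ratio} and \eqref{eq:alpha}, the ratio of the condition numbers is $\lesssim e^{(F_1+F_{k-1}-\varphi)(t_0)}\leq\Theta$.
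\end{proof}

\section{The conditioning of arbitrary strong $\ell$-ifications}\label{sec:lower}

We now prove lower bounds that assume nothing about the structure of $\cL(\lambda)$. The first lemma says that well-conditioned eigenvalues must follow the tropical roots. Localization results in terms of the condition numbers of the coefficients can be found in \cite{NST}.

\begin{lemma}\label{lem:location}
Let $Q(\lambda)$ be $s\times s$, of degree $g$, with simple spectrum. Let $\gamma^Q_1\leq\dots\leq\gamma^Q_g$ be the tropical roots of its tolerances. Then, for $m=1,\dots,g$,
\[
\frac{\gamma^Q_m}{2(g+1)S_Q}\leq r_{(m-1)s+1}\leq r_{ms}\leq2(g+1)S_Q\,\gamma^Q_m .
\]
\end{lemma}
\begin{proof}
Reversal inverts the eigenvalues and the tropical roots, and preserves the condition numbers. So it suffices to prove the last inequality. Put $\gamma=\gamma_m^Q$. Since $S_Q\geq1$, we may assume $r_{ms}>2\gamma$.

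The vector polynomials of grade $m-1$ form a space of dimension $ms$, and each $R_i$ has rank one. Hence one of them, $u\neq0$, satisfies $R_iu(\lambda_i)=0$ for all $i<ms$. Normalize it so that $\max_{|\lambda|=\gamma}\|u(\lambda)\|=1$. For $i\geq ms$, the maximum principle applied to $u(\lambda)/\lambda^{m-1}$ outside the circle gives $\|u(\lambda_i)\|\leq(r_i/\gamma)^{m-1}$. The tropical function of $Q$ has slope at least $m$ to the right of $\log\gamma$, so $\alpha_Q(r_i)\geq(r_i/\gamma)^m\alpha_Q(\gamma)/(g+1)$. At a point of the circle where $\|u(\lambda)\|=1$, formula \eqref{eq:resolvent} yields
\[
1\leq\alpha_Q(\gamma)\|Q(\lambda)^{-1}u(\lambda)\|
\leq\sum_{i\geq ms}\kappa_i\,\frac{r_i}{r_i-\gamma}\,\frac{\alpha_Q(\gamma)}{\alpha_Q(r_i)}\Big(\frac{r_i}{\gamma}\Big)^{m-1}
\leq2(g+1)S_Q\frac{\gamma}{r_{ms}} .\qedhere
\]
\end{proof}

Applying the lemma to both $P$ and $\cL$ gives an explicit obstruction, valid for every size $n$.

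\begin{theorem}\label{thm:alln}
Assume \eqref{eq:standing}, and let $P(\lambda)$ have simple spectrum. Every strong $\ell$-ification $\cL(\lambda)$ of $P(\lambda)$ satisfies
\[
S_\cL\,S_P\geq\frac{\Gamma^{1/2}}{4(\ell+1)(d+1)} .
\]
\end{theorem}
\begin{proof}
Use Lemma \ref{lem:location} for $P$ with the indices $mk$ and $(m-1)k+1$, and for $\cL$ with the index $m$. This gives
\[
\frac{\gamma_{mk}/\gamma_{(m-1)k+1}}{(2(d+1)S_P)^2}\leq\frac{r_{mkn}}{r_{(m-1)kn+1}}\leq(2(\ell+1)S_\cL)^2 .
\]
Maximize over $m$.
\end{proof}

When $n=1$ we can say more, by extracting a flag from the $\ell$-ification.

\begin{theorem}\label{thm:scalar}
Assume \eqref{eq:standing}. Let $p(\lambda)=\sum a_i\lambda^i$ be a scalar polynomial with $|a_i|=\omega_i$ and simple roots. Every strong $\ell$-ification $\cL(\lambda)$ of $p(\lambda)$ satisfies $\Theta\lesssim S_\cL$.
\end{theorem}
\begin{proof}
The polynomial $\cL$ is $k\times k$. After multiplying it by a scalar, we may assume $\det\cL=p$. Let $\wedge^j\cL(\lambda)=\sum_{i=0}^{j\ell}E_{j,i}\lambda^i$ be the $j$th compound matrix, whose norm is the product of the $j$ largest singular values of $\cL(\lambda)$. Put $G_j(t)=\max_i(\log\|E_{j,i}\|+it)$. Since $\cL_0$ and $\cL_\ell$ are nonsingular, $G_j\in\cT_{j\ell}$. Also $G_0=0$ and $G_k=\varphi$. With $r=e^t$, Lemma \ref{lem:basic}(a) gives $e^{G_j(t)}\asymp\max_{|\lambda|=r}\|\wedge^j\cL(\lambda)\|$.

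Fix $t$ and $1\leq j\leq k-1$. Let $f$ and $g$ be entries of $\wedge^{j-1}\cL$ and $\wedge^{j+1}\cL$ with the largest maximum modulus on $|\lambda|=r$. At each point, $|fg|\leq\|\wedge^{j-1}\cL\|\,\|\wedge^{j+1}\cL\|\leq\|\wedge^j\cL\|^2$. By Lemma \ref{lem:basic}(b),
\begin{equation}\label{eq:concave}
e^{G_{j-1}(t)+G_{j+1}(t)}\lesssim\mu_r(f)\mu_r(g)\leq\max_{|\lambda|=r}|fg|\lesssim e^{2G_j(t)} .
\end{equation}

Next choose $b$ with $\|\cL_b\|r^b=e^{G_1(t)}$, so that $\alpha_\cL(r_i)\geq e^{G_1(t)}(r_i/r)^b$. Apply \eqref{eq:resolvent} to $\cL$ with $u=\lambda^m$, where $m=\min\{b,\ell-1\}$. Since $m-b\in\{0,-1\}$, we obtain, for $|\lambda|=r$ and $p(\lambda)\neq0$,
\[
\|\cL(\lambda)^{-1}\|\leq e^{-G_1(t)}\sum_i\kappa_i\frac{\max\{r,r_i\}}{|\lambda-\lambda_i|}.
\]
Moreover, $|p(\lambda)|\max\{r,r_i\}/|\lambda-\lambda_i|\leq2^{d-1}\mu_r(p)\lesssim e^{\varphi(t)}$. As $\|\wedge^{k-1}\cL\|=|p|\,\|\cL^{-1}\|$, it follows that
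\begin{equation}\label{eq:width}
e^{G_1(t)+G_{k-1}(t)-\varphi(t)}\lesssim S_\cL .
\end{equation}

By \eqref{eq:concave}, there is $c$ depending only on $d$ with $G_{j-1}+G_{j+1}\leq2G_j+2c$. Then $F_j=G_j+cj(k-j)$ is a flag. By \eqref{eq:width}, the exponential of its width is $\lesssim S_\cL$.
\end{proof}

To bound the ratio from below, we need polynomials with prescribed norms and well-conditioned roots.

\begin{lemma}\label{lem:phases}
For all tolerances with $\omega_0\omega_d>0$ there is a scalar polynomial $p(\lambda)=\sum a_i\lambda^i$ with $|a_i|=\omega_i$, simple roots, and $S_p\lesssim1$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of tolerance vectors such that, for the $s$th one, every $p$ with $|a_i|=\omega_i$ has a multiple root or $S_p>s$. Pass to a subsequence along which each $\gamma_{i+1}/\gamma_i$ converges in $[1,\infty]$. Let $0=i_0<i_1<\dots<i_b=d$ consist of $0$, $d$, and the indices for which the limit is infinite.

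Fix $1\leq c\leq b$ and put $\gamma=\gamma_{i_c}$. Along a further subsequence, the numbers $\omega_i\gamma^ie^{-\varphi(\log\gamma)}\in[0,1]$ converge to limits $w_{c,i}$. We have $\omega_i\leq\omega_d\gamma_{i+1}\cdots\gamma_d$, with equality if $i\in\{0,d\}$ or $\gamma_i<\gamma_{i+1}$. Also $e^{\varphi(\log\gamma)}=\omega_d\gamma^{i_c}\gamma_{i_c+1}\cdots\gamma_d$. It follows that $w_{c,i}=0$ for $i\notin[i_{c-1},i_c]$, and that $w_{c,i}>0$ for $i\in\{i_{c-1},i_c\}$.

Let $f_c(\mu)=\sum_iw_{c,i}z_i\mu^i$. The discriminant of $\mu^{-i_{c-1}}f_c(\mu)$ is a polynomial in $z_0,\dots,z_d$. It is not identically zero, since a binomial with nonzero constant term has simple roots. So we can fix $z_i$ of modulus one for which none of the $b$ discriminants vanishes.

Take $a_i=\omega_iz_i$. Then $p(\gamma\mu)e^{-\varphi(\log\gamma)}\to f_c(\mu)$. Hence $i_c-i_{c-1}$ roots of $p$, divided by $\gamma$, converge to the distinct nonzero roots of $f_c$, and their condition numbers have finite limits. Different values of $c$ give different scales, so this accounts for all $d$ roots. Thus the roots are eventually simple and $S_p$ stays bounded, a contradiction.
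\end{proof}

We arrive at the first main result.

\begin{theorem}\label{thm:main1}
There is a constant $C_d$, depending only on $d$, such that the following statements hold for all $k$, $\ell$ and nonnegative tolerances satisfying \eqref{eq:standing}.
\begin{itemize}
\item[\rm(a)] Every regular $P(\lambda)$ of degree $d$ and any size, with $\|A_i\|\leq\omega_i$, has a strong $\ell$-ification such that
\[
\cc_\cL(\lambda_0)\leq C_d\,\Theta\,\kappa_P(\lambda_0)
\]
for all simple, finite, nonzero eigenvalues $\lambda_0$.
\item[\rm(b)] There is a scalar polynomial $p(\lambda)=\sum a_i\lambda^i$ with $|a_i|=\omega_i$ and simple roots such that every strong $\ell$-ification of it satisfies
\[
\cc_\cL(\lambda_0)\geq C_d^{-1}\,\Theta\,\cc_p(\lambda_0)
\]
for some root $\lambda_0$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) is Theorem \ref{thm:bordered}. For (b), take $p$ from Lemma \ref{lem:phases}. By Theorem \ref{thm:scalar}, one of its $d$ roots has $\cc_\cL\gtrsim\Theta$, while all of them have $\cc_p\lesssim1$.
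\end{proof}

We can now complete the proof of \eqref{eq:main2} and show that both powers of $\Gamma$ are sharp.

\begin{corollary}\label{cor:size}
Assume \eqref{eq:standing}.
\begin{itemize}
\item[\rm(a)] We have $\Gamma^{1/2}\leq\Theta\leq\Delta\leq\Gamma$. In particular, $\Theta=1$ if and only if $k$ divides the multiplicity of each tropical root.
\item[\rm(b)] If $\ell=1$, or $k=2$, or $\Gamma'\leq\Gamma^{1/2}$, then $\Theta=\Gamma^{1/2}$.
\item[\rm(c)] For all $k$, $\ell$ and $T>1$ there are tolerances with $\Gamma=T$ and $\Theta\geq T^{\frac{\ell}{\ell+1}\cdot\frac{k-1}{k}}$.
\end{itemize}
\end{corollary}
\begin{proof}
Take $p$ from Lemma \ref{lem:phases} and its $\ell$-ification $\cL$ from Theorem \ref{thm:bordered}, so that $S_p\lesssim1$ and $S_\cL\lesssim\Theta$. Theorem \ref{thm:alln} gives $\Gamma^{1/2}\lesssim\Theta$. This holds for all tolerances, so \eqref{eq:homog} with $s\to\infty$ removes the constant. Parts (a) and (b) now follow from Proposition \ref{prop:upper}.

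For (c), let the first tropical root of the $m$th group be $T^{m-1}$ and the other $k-1$ be $T^m$. Take $\omega_i=\gamma_{i+1}\cdots\gamma_d$, and $p$ and $\cL$ as above. Lemma \ref{lem:location} gives $r_i\asymp\gamma_i$ and $\gamma_m^\cL\lesssim S_\cL T^{m-1}$. From \eqref{eq:resolvent} with $u=\lambda^{\ell-1}$ and $\lambda\to\infty$ we get $\cL_\ell^{-1}=\sum_i\lambda_i^{\ell-1}R_i$, so $\|\cL_\ell^{-1}\|\leq S_\cL/\|\cL_\ell\|$. Since $\|\cL_0\|/\|\cL_\ell\|=\prod_m\gamma^\cL_m$,
\[
T^{\ell(k-1)}\prod_{m}T^{k(m-1)}\asymp\prod_ir_i=\frac{|\det\cL_0|}{|\det\cL_\ell|}\leq\Big(S_\cL\prod_m\gamma_m^\cL\Big)^k\lesssim S_\cL^{k(\ell+1)}\prod_mT^{k(m-1)} .
\]
Hence $T^{\ell(k-1)}\lesssim\Theta^{k(\ell+1)}$, and \eqref{eq:homog} again removes the constant.
\end{proof}

For $d=2$ and $\omega_i=\|A_i\|$, part (b) gives $\Theta=\max\{1,\|A_1\|/\sqrt{\|A_0\|\|A_2\|}\}$. This is the familiar factor associated with the scaling of Fan, Lin and Van Dooren \cite{FLV,HMT}.

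\section{The conditioning of secular $\ell$-ifications}\label{sec:secular}

The constants of Section \ref{sec:bordered} grow at each bordering step. Here we obtain a constant that is polynomial in $d$, at the price of replacing $\Theta$ by $\Delta$. By Corollary \ref{cor:size}, $\Delta\leq\Theta^2$.

We use a variant of the sparse secular form of Bini and Robol \cite[Section 3.1]{BR}. What is new is the choice of the nodes, their distribution among the blocks, and the resulting bound. Approximating $\varphi(\log|\lambda|)$ by the logarithm of the modulus of a polynomial is an elementary case of the approximation of subharmonic functions studied in \cite{Yul}. We must do it for a polynomial and $k$ of its factors simultaneously.

In this section, $a\preceq b$ means $a\leq d^Cb$ with an absolute constant $C$, and $a\approx b$ means $a\preceq b\preceq a$.

\subsection{The nodes}

The \emph{hull} of a set of consecutive indices is the smallest interval containing the corresponding $t_i$. Its \emph{span} is the length of the hull. We partition the indices twice, from left to right.

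\begin{enumerate}
\item A \emph{window} starts at the first unused group. It consists of the largest available number $a$ of consecutive groups such that $a=1$ or the span of their union is at most $1/a$.
\item A window with $a$ groups is split into $k$ consecutive \emph{cells} of $a$ indices each. A \emph{piece} starts at the first unused cell. It consists of the largest available number $s$ of consecutive cells of the window such that $s=1$ or the span of their union is at most $1/(as)$.
\end{enumerate}

Number the pieces $p=1,2,\dots$ from left to right. Let $\nu_p=as$ be the number of indices in piece $p$. Its span is at most $1/\nu_p$. This holds also when $s=1$, because a cell either is a single index or lies in a window of span at most $1/a$. Let $\bar u_p$ be the mean of the $t_i$ in the piece, and put
\[
u_p=\bar u_p+p/d^2,\qquad q(\lambda)=\omega_d\prod_p\big(\lambda^{\nu_p}-e^{\nu_pu_p}\big).
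\]
Then $0<u_p-\bar u_p\leq1/d$ and $u_{p+1}-u_p\geq d^{-2}$, so $q$ has $d$ distinct roots. Furthermore,
\begin{equation}\label{eq:approx}
\Big|\log\omega_d+\sum_p\nu_p\max\{t,u_p\}-\varphi(t)\Big|\leq1 .
\end{equation}
Indeed, replacing the $t_i$ of a piece by their mean lowers $\varphi$ by at most $1$, and only in the interior of the hull of that piece. These interiors are disjoint. Moving all the $\bar u_p$ to $u_p$ then raises the function by at most $1$.

A piece with $s$ cells of size $a$ supplies $s$ factors of degree $a$, since
\[
\lambda^{as}-e^{asu_p}=\prod_{\xi^s=1}(\lambda^a-\xi e^{au_p}).
\]
Thus the $v$th window, with $a_v$ groups, supplies $k$ factors of degree $a_v$. Let $U_v$ list the number $u_p$ of each of these factors. If $a_v>1$, then $a_v(\max U_v-\min U_v)\leq2$. If $a_v=1$, this quantity exceeds the span of the group by at most $1$.

Apply Lemma \ref{lem:balance} with $\sum c_j=\log\omega_d$. Order the factors of each window as the lemma orders $U_v$. Let $b_j$ be $e^{c_j}$ times the product, over all windows, of the $j$th factor. Then
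\begin{equation}\label{eq:bj}
\deg b_j=\ell,\qquad b_1\cdots b_k=q,\qquad|\psi_i(t)-\psi_j(t)|\leq\log\Delta+2 .
\end{equation}

Each of $q,b_1,\dots,b_k$ is now given as a constant times a product of binomials $\lambda^\nu-\xi e^{\nu u}$ with $|\xi|=1$. There is one binomial per piece for $q$, and one per window for $b_j$. The next lemma shows that few of them matter on any circle. From now on, $\delta=1/(3d^2)$.

\begin{lemma}\label{lem:sparse}
For each of these $k+1$ products and each $t\in\mathbb{R}$,
\[
\prod_{|u-t|\geq\delta}\big(1-e^{-\nu|u-t|}\big)^{-1}\preceq1 .
\]
\end{lemma}
\begin{proof}
Let $J$ be an interval and $Z>0$. We claim that at most $3+4Z|J|$ windows have $a_v\leq Z$ and a hull meeting $J$. The windows whose hull meets $J$ are consecutive, say $v_1\leq v\leq v_2$. For $v_1<v\leq v_2-2$, consider the interval between the left ends of the hulls of windows $v$ and $v+2$. It lies in $J$. By the maximality of $a_v$, its length exceeds $1/(a_v+1)\geq1/(2a_v)$. Intervals with $v$ of the same parity do not overlap, which proves the claim.

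The same argument applies to the pieces with $\nu_p\leq Z$ that are not last in their window, because the corresponding length exceeds $1/(\nu_p+a)\geq1/(2\nu_p)$. A last piece is counted by its window, for which $a\leq\nu_p$.

Now let $x,y>0$, and take $J=[t-x-1/d,\,t+x]$ and $Z=\min\{y/x,d\}$. We find that each product has at most $2(3+4Z|J|)\leq14+16y$ binomials with $|u-t|\leq x$ and $\nu x\leq y$. There are none if $y<x$. Hence
\[
\sum_{|u-t|\leq x}e^{-\nu x/2}\leq\frac12\int_x^\infty(14+16y)e^{-y/2}\,dy=(46+16x)e^{-x/2}.
\]
Since $y/(e^y-1)\leq e^{-y/2}$, we have
\[
-\log\big(1-e^{-\nu|u-t|}\big)=\int_{|u-t|}^\infty\frac{\nu\,dx}{e^{\nu x}-1}\leq\int_{|u-t|}^\infty e^{-\nu x/2}\,\frac{dx}{x}.
\]
The logarithm of the product is therefore at most $\int_\delta^\infty(46+16x)e^{-x/2}\,dx/x=O(\log d)$.
\end{proof}

Call $t$ \emph{good} if $|t-u_p|\geq\delta$ for every $p$. The remaining points have measure at most $2d\delta<1/d$, so every interval of length $1/d$ contains a good point.

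\begin{lemma}\label{lem:size}
If $t=\log|\lambda|$ is good, then $|q(\lambda)|\approx e^{\varphi(t)}$ and $|b_j(\lambda)|\approx e^{\psi_j(t)}$. For each root $\zeta$ of $q$, we have $|\zeta q'(\zeta)|\approx e^{\varphi(\log|\zeta|)}$.
\end{lemma}
\begin{proof}
For $u\neq t$, the modulus of $\lambda^\nu-\xi e^{\nu u}$, divided by $e^{\nu\max\{t,u\}}$, lies between $1-e^{-\nu|u-t|}$ and the reciprocal of this number. The first two estimates follow from Lemma \ref{lem:sparse} and \eqref{eq:approx}. If $\zeta$ comes from piece $p$, that piece contributes the factor $\nu_pe^{\nu_pu_p}$ to $|\zeta q'(\zeta)|$. All the other pieces have $|u_{p'}-u_p|\geq\delta$, so the same argument applies with $t=u_p$.
\end{proof}

\subsection{The $\ell$-ification}

For $j=1,\dots,k$, define the matrix polynomials of grade $\ell$
\[
M_j(\lambda)=b_j(\lambda)\bigg(E_j+\sum_{\zeta:\,b_j(\zeta)=0}\frac{P(\zeta)}{q'(\zeta)(\lambda-\zeta)}\bigg),
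\]
where $E_1=A_d/\omega_d$ and $E_j=0$ for $j>1$. Let
\begin{equation}\label{eq:secular}
\cL(\lambda)=\begin{bmatrix}M_1&M_2&\cdots&M_k\\-b_1I_n&b_2I_n&&\\&\ddots&\ddots&\\&&-b_{k-1}I_n&b_kI_n\end{bmatrix}.
\end{equation}
Our second main result bounds the condition numbers of this polynomial.

\begin{theorem}\label{thm:main2}
Assume \eqref{eq:standing}, and let $P(\lambda)$ be regular of degree $d$ with $\|A_i\|\leq\omega_i$. Then \eqref{eq:secular} is a strong $\ell$-ification of $P(\lambda)$. There is an absolute constant $C$ such that
\[
\cc_\cL(\lambda_0)\leq d^{\,C}\,\Delta\,\kappa_P(\lambda_0)
\]
for every simple, finite, nonzero eigenvalue $\lambda_0$.
\end{theorem}
\begin{proof}
Let $N$ have entries $N_j=q/b_j$, and let $K\otimes I_n$ be the last $k-1$ block rows of $\cL$. Then $KN=0$, and the partial fraction expansion of $P/q$ gives $\sum M_jN_j=P$. All the $b_j$ have degree $\ell$, and at most one of them vanishes at any point. So the rank conditions of Lemma \ref{lem:ratio} hold, and $\cL$ is a strong $\ell$-ification.

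Distinct roots of $q$ satisfy $|\zeta-\zeta'|\geq\max\{|\zeta|,|\zeta'|\}/(2d^2)$, whether or not they lie on the same circle. Hence the discs $|\lambda-\zeta|<\delta|\zeta|/2$ are disjoint. They do not meet the circles $|\lambda|=e^t$ with $t$ good. By Lemma \ref{lem:size} and \eqref{eq:alpha}, $\|P(\zeta)/q'(\zeta)\|\preceq|\zeta|$. Since $\|E_j\|\leq1$,
\begin{equation}\label{eq:Mb}
\|M_j(\lambda)/b_j(\lambda)\|\preceq1\quad\mbox{outside the discs around the roots of }b_j .
\end{equation}

Choose $j_0$ so that $\lambda_0$ lies outside the discs around the roots of every $b_j$ with $j\neq j_0$. Let $y$ be a left eigenvector of $P$ for $\lambda_0$. With all polynomials evaluated at $\lambda_0$, put
\[
w_j^*=y^*\sum_{i\leq j}\frac{M_i}{b_i}\quad(0\leq j<j_0),\qquad w_j^*=-y^*\sum_{i>j}\frac{M_i}{b_i}\quad(j_0\leq j\leq k).
\]
Thus $w_0=w_k=0$. For $w^*=[\,y^*\ w_1^*\ \cdots\ w_{k-1}^*\,]$, the $j$th block of $w^*\cL$ is $y^*M_j+b_j(w_{j-1}^*-w_j^*)$. This vanishes for $j\neq j_0$, and it equals $y^*P/N_{j_0}=0$ for $j=j_0$. So $w$ is a left eigenvector, and $\|w\|\preceq\|y\|$ by \eqref{eq:Mb}.

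Let $t_0=\log|\lambda_0|$, and choose a good $t\in[t_0,t_0+1/d]$. On $|\lambda|=e^t$, Lemma \ref{lem:size} and \eqref{eq:Mb} give
\[
\|\cL(\lambda)\|\preceq e^{\max_j\psi_j(t)},\qquad\|N(\lambda)\|\preceq e^{\varphi(t)-\min_j\psi_j(t)} .
\]
By Lemma \ref{lem:basic}(a) and the maximum principle, the same bounds hold for $\alpha_\cL(|\lambda_0|)$ and $\|N(\lambda_0)\|$, respectively. Finally, $\varphi(t)\leq\varphi(t_0)+1$. The result follows from \eqref{eq:ratio}, \eqref{eq:alpha} and \eqref{eq:bj}.
\end{proof}

\section{Comparing $\ell$-ifications of different degrees: an example}\label{sec:example}

We close with a case in which the constants are small. Let $T\geq2$, and consider regular quartics of any size with
\[
\|A_0\|=\|A_4\|=T^{-2},\qquad\|A_2\|=1,\qquad\|A_1\|,\|A_3\|\leq T^{-1}.
\]
Take $\omega_i=\|A_i\|$. The tropical roots are $T^{-1},T^{-1},T,T$, and $\rho=T^2$. By Corollary \ref{cor:size}, $\Theta=T$ for $\ell=1$ and $\Theta=1$ for $\ell=2$.

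Lemma \ref{lem:ratio}, with $N=[\,(1+\lambda^2)/T\ \ \lambda\,]^T$, shows that
\[
\cL(\lambda)=\begin{bmatrix}T(A_0+\lambda^2A_4)&A_1+\lambda(A_2-A_0-A_4)+\lambda^2A_3\\-\lambda I_n&T^{-1}(1+\lambda^2)I_n\end{bmatrix}
\]
is a strong quadratification. Let $\lambda_0$ be a simple, finite, nonzero eigenvalue, and put $r=|\lambda_0|$ and $\beta=r+(1+r^2)/T$. Then $\alpha_\cL(r)\leq\sqrt3\,\beta$ and $\beta^2\leq3\alpha_P(r)$. At $\lambda_0$ we have $\|M\|\leq3\beta/2$ and $\|K\|=\|N\|\leq\beta$. Since $I_2-K^*K/\|K\|^2=NN^*/\|N\|^2$, a left eigenvector is given by $w^*=y^*[\,I_n\ \ {-M(K^*\otimes I_n)/\|K\|^2}\,]$. Hence $\|N\|\|w\|\leq(\sqrt{13}/2)\beta\|y\|$, and \eqref{eq:ratio} gives
\[
\frac{\cc_\cL(\lambda_0)}{\cc_P(\lambda_0)}\leq\frac{3\sqrt{39}}2<10 .
\]

For comparison, take $p(\lambda)=T^{-2}\lambda^4-\lambda^2+T^{-2}$ and let $T\to\infty$. Its roots are asymptotic to $\pm T^{-1}$ and $\pm T$, and their condition numbers tend to $1$. By Theorem \ref{thm:alln}, every strong linearization loses a factor of order at least $T$ at some root.

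Now consider any block Kronecker companion form of $p$ of degree $1$ or $2$. Its constant coefficient has norm at least $1$. By \cite[Lemma 4.1(a)]{Perez18}, it has eigenvectors $z$ and $w$ that contain $x$ and $y$ as blocks and satisfy $|w^*\cL'(\lambda_0)z|=|y^*p'(\lambda_0)x|$. Its ratio is therefore at least $1/\alpha_p(|\lambda_0|)$, which is asymptotic to $T^2/2=\rho/2$ at the small roots.

\section{Conclusions}

For $\ell$ a proper divisor of $d$, and prescribed coefficient norms with $A_0\neq0$, the worst-case loss of conditioning of the best strong $\ell$-ification is $\Theta$, up to constants that depend only on $d$. This factor never exceeds the factor $\rho$ of block Kronecker companion forms. It is bounded exactly when the tropical roots within each group of $k$ are of comparable size, regardless of the distances between the groups. Thus the degree $\ell$, which has little effect within the block Kronecker family, can be decisive outside it. We do not know whether the factor $\Theta$ itself can always be attained with a constant that is polynomial in $d$.

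\end{document}
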